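# Exact Structural Coherence in High Dimensional Superposition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A superposition model observes linear measurements of a sum of $k$ structured components. Two constants of the error cones govern how accurately convex programming separates the components: the structural coherence $\rho$ and the restricted eigenvalue $\kappa$. For randomly oriented components, the kinematic formula decides when these constants are positive. Their values are minima of non-convex problems, and for general cones only lower bounds were available. We determine both values asymptotically, for arbitrary norms, any fixed $k\ge2$ and every design matrix. If the $i$-th cone has statistical dimension $p\sin^2\alpha_i$ and the design has $n$ orthonormal rows, then $\kappa\approx\sin\psi$, where $\sum_i\sin^2(\alpha_i+\psi)=n/p$. This gives the exact worst-case noise amplification of convex demixing. We also show that Gordon's lower bound on the restricted singular value of a Gaussian matrix is sharp, up to an additive constant, for every convex cone.

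## 1 Introduction

Many high dimensional parameters are sums of pieces with different structures, such as a low rank matrix plus a sparse one. Gu and Banerjee [10] studied this situation for any number of components, each described by a norm $R_i$. We consider their model with the orientation of each component written explicitly:
$$y=X\sum_{i=1}^kQ_i\theta_i^*+\omega .\tag{1}$$
Here $X\in\mathbb R^{n\times p}$ is the design, $\theta_i^*\ne0$, the $Q_i$ are known orthogonal matrices, and $\omega$ is noise. The estimator is
$$\min_{\theta_1,\dots,\theta_k}\Big\|y-X\sum_{i=1}^kQ_i\theta_i\Big\|^2\quad\text{s.t.}\quad R_i(\theta_i)\le R_i(\theta_i^*),\ \ i=1,\dots,k.\tag{2}$$
The $i$-th error lies in the closed convex cone $\mathcal C_i$ generated by $\mathcal E_i=\{\Delta:R_i(\theta_i^*+\Delta)\le R_i(\theta^*_i)\}$. Define
$$\kappa(X)=\min\Big\{\Big\|X\sum_iQ_i\Delta_i\Big\|:\ \Delta_i\in\mathcal C_i,\ \sum_i\|\Delta_i\|=1\Big\},\qquad \rho=\kappa(I).\tag{3}$$
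In [10], $\rho$ is the *structural coherence* (SC) constant and $\kappa(X)/\sqrt n$ is the *restricted eigenvalue* (RE) constant. The sample size and error bounds there both scale as $\rho^{-2}$, and the study of which structures satisfy SC is left open.

We compute both constants in the standard model of generic position [4, 11], in which the $Q_i$ are independent and Haar distributed. Let $\delta_i$ be the statistical dimension of $\mathcal C_i$, and write $\delta_i=p\sin^2\alpha_i$. When $X$ has orthonormal rows, the answer is
$$\kappa(X)\approx\sin\psi,\qquad\text{where}\qquad\sum_{i=1}^k\sin^2(\alpha_i+\psi)=\frac np .\tag{4}$$
Setting $n=p$ gives $\rho$. Setting $\psi=0$ gives the known phase transition $n=\sum_i\delta_i$ [11]. Thus (4) extends that transition to every level of stability. Theorem 6 gives the corresponding formula for an arbitrary matrix $X$.

The difficulty is that (3) is not convex, so Gaussian comparison bounds it from one side only. Our proof starts by counting local minima. A quadratic form on the unit vectors of a randomly oriented polyhedral cone generically has at most two local minima on average, and their values behave like smallest eigenvalues on random subspaces. It follows that any cones can be replaced by circular cones of the same statistical dimensions. For circular cones we solve the problem explicitly.

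**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$. For a standard Gaussian vector $g$, the statistical dimension is $\delta(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}g\|^2$. It is within $1$ of the squared Gaussian width used in [10]. The *aperture* $\alpha(\mathcal C)\in[0,\pi/2]$ is defined by $\delta(\mathcal C)=p\sin^2\alpha(\mathcal C)$. The circular cone with unit axis $e$ and half-angle $\beta\le\pi/2$ is $\mathrm{Circ}(e,\beta)$. The letter $c$ denotes positive absolute constants, and $p\ge3$. From Section 3 on, the $\mathcal C_i$ may be any nonzero closed convex cones, $X$ is deterministic unless stated otherwise, and the $Q_i$ are independent Haar matrices.

Section 2 relates $\kappa$ to the estimation error. Section 3 develops the geometry, and Section 4 computes $\kappa$ and $\rho$. Section 5 states the resulting error bound. We review related work in Section 6, give applications in Section 7, and conclude in Section 8. Proofs are in the Appendix.

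## 2 Error Structure and Noise Amplification

The constant $\kappa(X)$ is an exact property of the estimator.

**Proposition 1 (Deterministic bound).** *If $\kappa(X)>0$, every solution of (2) satisfies*
$$\sum_i\|\hat\theta_i-\theta_i^*\|\le\min\Big\{\frac{\|\omega\|}{\kappa(X)},\ \frac{\max_i\|\Pi_{\mathcal C_i}(Q_i^TX^T\omega)\|}{\kappa(X)^2}\Big\}.$$
*Conversely, if $\sum_i\|\hat\theta_i-\theta_i^*\|\le M\|\omega\|$ for all $\omega$ and all solutions, then $M\kappa(X)\ge1$.*

So $1/\kappa(X)$ is the worst-case noise amplification. The second term in the minimum is the type of bound used in [10] for random noise.

## 3 Geometry of Randomly Oriented Cones

We first recall conic intrinsic volumes. Let $F$ be a face of a polyhedral cone $\mathcal C$, with span $L$, and let $\mathcal C^\circ$ be the polar cone. The internal and external angles are
$$\mathrm{int}(F)=P(\Pi_Lg\in F),\qquad \mathrm{ext}(F)=P(\Pi_{L^\perp}g\in\mathcal C^\circ).$$
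The intrinsic volume random variable $V(\mathcal C)$ has the law
$$P(V(\mathcal C)=j)=\sum_{\dim F=j}\mathrm{int}(F)\,\mathrm{ext}(F).\tag{5}$$
This law extends to all closed convex cones, and it is continuous in the Hausdorff distance between their sets of unit vectors. With $\delta=\delta(\mathcal C)$, it satisfies [4, 12]
$$P(|V(\mathcal C)-\delta|\ge t)\le2\exp\Big(-\frac{ct^2}{\min\{\delta,p-\delta\}+t}\Big).\tag{6}$$

From now on, write $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_k$ and $Q=\mathrm{diag}(Q_1,\dots,Q_k)$. For $j\in\{0,\dots,p\}^k$, let $\mathcal L_j$ be the product whose $i$-th factor is spanned by the first $j_i$ coordinate vectors. Let $V=(V(\mathcal C_i))_{i\le k}$ have independent entries and be independent of $Q$. Given a symmetric $kp\times kp$ matrix $H$, set
$$\lambda(\mathcal D)=\min\{\langle Qx,HQx\rangle:\ x\in\mathcal D,\ \|x\|=1\},\qquad\lambda(\{0\})=\infty .$$

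**Theorem 2 (Domination by subspaces).** *For every $H$ and every Borel set $A\subseteq\mathbb R$,*
$$P(\lambda(\mathcal C)\in A)\le2\,P(\lambda(\mathcal L_V)\in A).$$
*If the cones are polyhedral then, for almost every $H$, the right side also bounds the expected number of local minimizers with value in $A$.*

The factor $2$ is attained by a single ray. Since $A$ is arbitrary, the theorem controls both tails of $\lambda(\mathcal C)$. By contrast, without the random orientation it is NP-hard even to decide the sign of $\lambda$ on an orthant [15].

For weights $v\in(0,\infty)^k$ and a product cone $\mathcal D$, define the quadratic analogue of (3):
$$\sigma_v(\mathcal D)=\min\Big\{\Big\|X\sum_iQ_ix_i\Big\|:\ x\in\mathcal D,\ \sum_iv_i\|x_i\|^2=1\Big\}.$$
Let $\mathcal K$ be a product of circular cones with half-angles $\alpha_i=\alpha(\mathcal C_i)$. Applying Theorem 2 both to $\mathcal C$ and to circular cones gives the next result.

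**Theorem 3 (Replacement by circular cones).** *Let $u\ge1$ and $\Lambda=\|X\|_{\rm op}(\sum_i1/v_i)^{1/2}$. With probability at least $1-cke^{-u^2}$,*
$$\sigma_v(\mathcal C)\le\sigma_v(\mathcal K)+cu\Lambda/\sqrt p .$$
*If $\alpha_i\le\pi/2-cu/\sqrt p$ for all $i$, then with the same probability $\sigma_v(\mathcal C)\ge\sigma_v(\mathcal K)-cu\Lambda/\sqrt p$.*

For two cones this already determines $\rho$. Let $\angle$ denote the smallest angle between nonzero vectors of two cones. When $k=2$, we have $\rho=\sin\big(\tfrac12\angle(-Q_1\mathcal C_1,Q_2\mathcal C_2)\big)$.

**Theorem 4 (Angle between two cones).** *For $u\ge1$, with probability at least $1-ce^{-u^2}$,*
$$\Big|\angle(Q_1\mathcal C_1,Q_2\mathcal C_2)-\Big(\frac\pi2-\alpha_1-\alpha_2\Big)_+\Big|\le\frac{cu}{\sqrt p}.$$

**Corollary 5 (Gordon's bound is sharp).** *Let $G$ be an $n\times p$ standard Gaussian matrix and let $\mathcal D\subseteq\mathbb R^p$ be a nonzero closed convex cone. For $u\ge1$, with probability at least $1-ce^{-u^2}$,*
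$$\Big|\min_{x\in\mathcal D,\,\|x\|=1}\|Gx\|-\big(\sqrt n-\sqrt{\delta(\mathcal D)}\big)_+\Big|\le cu .$$

The lower bound on the minimum is Gordon's theorem [9]. The new part is the upper bound.

## 4 Exact Restricted Eigenvalue for Superposition Models

For $h>0$, put $B_h=X^TX(I+hX^TX)^{-1}$. Define
$$\kappa_0^2=\sup\left\{\frac{\operatorname{tr}B_h}{\sum_{i=1}^k\frac{t_i(p-t_i)}{t_i-\delta_i}}\ :\ h>0,\ \ t_i>\delta_i,\ \ \sum_{i=1}^kt_i=h\operatorname{tr}B_h\right\},\tag{7}$$
with $\sup\emptyset=0$. This number depends only on the singular values of $X$ and on $p,\delta_1,\dots,\delta_k$. It is positive exactly when $\sum_i\delta_i<\operatorname{rank}X$.

**Theorem 6 (Restricted eigenvalue).** *For every $k\ge2$ and $\varepsilon>0$ there is $a=a(k,\varepsilon)>0$ with the following property. For every matrix $X$ of rank $N\ge1$ and all nonzero closed convex cones $\mathcal C_1,\dots,\mathcal C_k\subseteq\mathbb R^p$,*
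$$P\Big(|\kappa(X)-\kappa_0|>\varepsilon\|X\|_{\rm op}\sqrt{N/p}\Big)\le a^{-1}e^{-aN}.$$

The quantity $\|X\|_{\rm op}\sqrt{N/p}$ is the typical length of $Xe$ for a well-conditioned $X$ and a random unit vector $e$. The theorem is therefore informative both when $N$ is proportional to $p$ and when $N\ll p$.

**Corollary 7 (Structural coherence).** *Let $k\ge2$ and let $X$ have $n$ orthonormal rows. If $\sum_i\delta_i<n$, then $\kappa_0=\sin\psi$, where $\psi$ is the smallest positive solution of $\sum_i\sin^2(\alpha_i+\psi)=n/p$. In particular, taking $n=p$, we have $|\rho-\sin\psi|\le\varepsilon$ with probability at least $1-a^{-1}e^{-ap}$.*

The half of this statement that guarantees stability also holds non-asymptotically, with $k$ allowed to grow.

**Proposition 8 (Sample complexity).** *Let $X$ have $n$ orthonormal rows. Let $k\ge1$, $u\ge1$ and $0<\psi<\pi/2-\max_i\alpha_i$. If*
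$$\sqrt n\ge\Big(p\sum_i\sin^2(\alpha_i+\psi)\Big)^{1/2}+\sqrt k+3u,$$
*then $\kappa(X)\ge\sin\psi-cu/\sqrt p$ with probability at least $1-cke^{-u^2}$.*

## 5 General Error Bound

Combining Proposition 1 with Theorem 6 gives the error of estimator (2) with its exact constant.

**Theorem 9.** *Let $k\ge2$, let $R_1,\dots,R_k$ be any norms, and let $X$ have rank $N$. Suppose that $\epsilon_X:=\varepsilon\|X\|_{\rm op}\sqrt{N/p}<\kappa_0$. With probability at least $1-a^{-1}e^{-aN}$,*
$$\frac1{\kappa_0+\epsilon_X}\le\sup\frac{\sum_i\|\hat\theta_i-\theta_i^*\|}{\|\omega\|}\le\frac1{\kappa_0-\epsilon_X},$$
*where the supremum is over all $\omega\ne0$ and all solutions of (2).*

The noise may depend on the design, the signal and the orientations. The norms enter only through the $k$ numbers $\delta_i$.

## 6 Related Work

Amelunxen, Lotz, McCoy and Tropp [4] located the transition between $\rho=0$ and $\rho>0$ for two cones. McCoy and Tropp [11] treated $k$ cones with compressive measurements. Fan, Jeong, Joshi and Friedlander [8] bound demixing errors through lower bounds on the angles between descent cones. Gu and Banerjee [10] bound $\kappa$ from below in terms of $\rho$, for deterministic orientations and sub-Gaussian designs. These works do not determine the value of either constant.

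For one cone, Gordon's inequality [9] underlies the standard stability bounds [5]. One-sided refinements appear in [2] and, for orthogonal designs, in [18]. Tail bounds for the related Grassmann condition number are in [1]. The general converses to Gordon's inequality [16, 19] concern minimization over a convex set. They detect whether the minimum over the unit vectors of a cone is zero, but do not give its value when it is positive. Exact values are known in special cases, notably subspaces [6, 21] and principal components on the orthant [14]. To our knowledge, Theorems 4 and 6 and Corollary 5 are the first two-sided results for general convex cones.

Theorem 2 combines two existing ideas. Local minimizers of a quadratic form on a polyhedral cone are eigenvectors on its faces; see Seeger and Torki [17]. Averaging over the rotations that preserve the span of a face produces internal and external angles, as in the proof of the kinematic formula by Amelunxen and Lotz [3].

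## 7 Application of the General Formula

### 7.1 Components of Equal Complexity

If all $\delta_i$ equal $\delta<p/k$, then Corollary 7 gives
$$\rho\approx\frac{\sqrt{p-\delta}-\sqrt{(k-1)\delta}}{\sqrt{kp}}.$$
For any dimensions, it gives $\rho\le k^{-1/2}+o(1)$. The sample size required in [10] is of order $(\max_i\delta_i+\log k)/\rho^2$. In generic position this is at least of order $k\max_i\delta_i$, so the dependence on $k$ is carried by $\rho$.

### 7.2 Sub-Gaussian Designs

Let $X$ be independent of the $Q_i$, with i.i.d. centered sub-Gaussian entries of variance one. Let $n\to\infty$ with $n/p\to0$. All singular values of $X$ are then $(1+o(1))\sqrt p$ [20], so $X/\sqrt p$ acts like a matrix with orthonormal rows. The angles in (4) are small. Hence the RE constant of [10] satisfies $\kappa(X)/\sqrt n=r+o(1)$ in probability, where
$$\sum_{i=1}^k\big(\sqrt{\delta_i/n}+r\big)^2=1,$$
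and $r=0$ if this equation has no positive root.

### 7.3 Morphological Component Analysis

Take two $s$-sparse components with $\ell_1$ norms, so that $\delta_i=O(s\log(ep/s))$ [5]. For a Haar rotation, Theorem 4 gives $\rho=2^{-1/2}+O\big(\sqrt{s\log(ep/s)/p}\big)$ with high probability.

Incoherence alone cannot replace the random rotation. Let $p=4^m$, let $Q_1=I$, and let $Q_2$ be the normalized Walsh–Hadamard matrix. Let $w$ be the normalized indicator of an $m$-dimensional subspace of $\mathbb F_2^{2m}$. Then $\|w\|_1=\|Q_2^Tw\|_1=p^{1/4}$. The vectors
$$\Delta_1=w-\frac{p^{1/4}}s\operatorname{sign}\theta_1^*,\qquad\Delta_2=-Q_2^Tw-\frac{p^{1/4}}s\operatorname{sign}\theta_2^*$$
lie in the error cones, because the directional derivatives of the $\ell_1$ norms along them are nonpositive. With $\xi=p^{1/4}/\sqrt s<1$, they show that $\rho\le\xi/(1-\xi)$. For $\sqrt p\ll s\ll p$, the constant therefore tends to $0$ for this pair of bases and to $2^{-1/2}$ for a generic pair.

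## 8 Conclusions

For randomly oriented components, the structural coherence, the restricted eigenvalue and the worst-case error of convex demixing are explicit functions of the statistical dimensions and the spectrum of the design. The upper bound on $\kappa$ in Theorem 6 is proved for fixed $k$ and without an explicit rate. It remains open how fast $k$ may grow in that bound, and which structured orientations obey the same formula.

# Appendix

## A Proof of Proposition 1

Let $\Delta_i=\hat\theta_i-\theta_i^*$ and $w=X\sum_iQ_i\Delta_i$. Then $w$ is the projection of $\omega$ onto the compact convex set $X\sum_iQ_i\mathcal E_i$, which contains $0$. Hence $\|w\|^2\le\langle\omega,w\rangle$. The right side is at most $\|\omega\|\|w\|$, and it is also at most $\max_i\|\Pi_{\mathcal C_i}(Q_i^TX^T\omega)\|\sum_i\|\Delta_i\|$. Both bounds now follow from $\|w\|\ge\kappa(X)\sum_i\|\Delta_i\|$.

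Conversely, any $\Delta\in\prod_i\mathcal E_i$ is the error of a solution when $\omega=X\sum_iQ_i\Delta_i$. So $\sum_i\|\Delta_i\|\le M\|X\sum_iQ_i\Delta_i\|$ on $\prod_i\mathcal E_i$. Each $\mathcal E_i$ is convex and contains $0$, so this inequality extends to $\mathcal C$ by scaling and closure. ∎

## B Geometry of Randomly Oriented Cones

### B.1 Proof of Theorem 2

Assume first that the cones are polyhedral, and put $H_Q=Q^THQ$. Fix a nonzero face $F=\prod_iF_i$ of $\mathcal C$, with span $L=\prod_iL_i$. Then $\lambda(L)$ is the smallest eigenvalue of the compression of $H_Q$ to $L$. Let $x\in L$ be a corresponding unit eigenvector, and put
$$r=\lambda(L)x-H_Qx\in L^\perp .$$

For fixed $Q$ and almost every $H$, this eigenvalue is simple and $r_i\ne0$ whenever $L_i\ne\mathbb R^p$. Indeed, $x$ depends only on the compression, while $-r$ is the image of $x$ under the off-diagonal block of $H_Q$. By Fubini's theorem, almost every $H$ has these properties for almost every $Q$ and for all faces. Fix such an $H$.

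Suppose that a local minimizer $x'$ lies in the relative interior of $F$. It is then a local minimizer of the Rayleigh quotient on $L$, and hence a global one on $L$. So $x'=\pm x$, with value $\lambda(L)$. Differentiating the quotient along $x'+tz$, for $z\in\mathcal C$, shows that $\pm r\in\mathcal C^\circ$ with the same sign. The number of such minimizers with value in $A$ is therefore at most
$$Z_F(Q)=\mathbf 1\{\lambda(L)\in A\}\sum_{\pm}\prod_{i=1}^k\mathbf 1\{\pm x_i\in\operatorname{relint}F_i\}\,\mathbf 1\{\pm r_i\in\mathcal C_i^\circ\}.$$

Let $U=\mathrm{diag}(U_i)$, where the $U_i$ are Haar distributed on $O(L_i)\times O(L_i^\perp)$, independently of each other and of $Q$. Then $QU$ has the law of $Q$. Replacing $Q$ by $QU$ preserves $\lambda(L)$ and sends $(x_i,r_i)$ to $(U_i^Tx_i,U_i^Tr_i)$. Given $Q$ and the sign, the $2k$ events in the product are independent.

- The event for $x_i$ has probability $\mathrm{int}(F_i)$ if $x_i\ne0$. If $x_i=0$, it can occur only when $F_i=L_i$, and then $\mathrm{int}(F_i)=1$.
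- The event for $r_i$ has probability $\mathrm{ext}(F_i)$. This includes the case $L_i=\mathbb R^p$, where both equal $1$.

Hence
$$\mathbb EZ_F\le2P(\lambda(L)\in A)\prod_i\mathrm{int}(F_i)\,\mathrm{ext}(F_i).$$
The law of $\lambda(L)$ depends only on the dimensions of the $L_i$. Summing over faces and using (5) proves the claim about local minimizers. A global minimizer is a local one, so the probability bound follows for this $H$.

For the general case, write the bound as $\mathbb E\phi(\lambda(\mathcal C))\le2\,\mathbb E\phi(\lambda(\mathcal L_V))$ for all bounded continuous $\phi\ge0$ on $\mathbb R$, with $\phi(\infty)=0$. Both sides are continuous in $H$. They are also continuous in the cones, and every closed convex cone is a limit of polyhedral ones. The inequality therefore holds for all $H$ and all cones. An inequality between finite measures that holds for all such $\phi$ holds for all Borel sets. ∎

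### B.2 Proof of Theorem 3

Write $\sigma=\sigma_v$. Product cones are invariant under positive scaling of each block. So $\sigma^2=\lambda$ for $H=M^TM$, where $M=[v_1^{-1/2}X,\dots,v_k^{-1/2}X]$.

**(a) Perturbation.** Suppose that, for each $i$, every unit vector of $\mathcal D_i$ is within angle $\eta$ of a unit vector of $\mathcal D_i'$. Turn each block of a minimizer into $\mathcal D'_i$, keeping its length. Since $\sum_i\|x_i\|\le(\sum_i1/v_i)^{1/2}$, we get
$$\sigma(\mathcal D')\le\sigma(\mathcal D)+\eta\Lambda .\tag{8}$$

**(b) Apertures.** There is an absolute constant $c_0$ such that, for every closed convex cone $\mathcal D_i\subseteq\mathbb R^p$ and every $\beta$,
$$P\Big(\big|\arcsin\sqrt{V(\mathcal D_i)/p}-\alpha(\mathcal D_i)\big|>\frac{c_0u}{\sqrt p}\Big)\le2e^{-u^2},\qquad|\alpha(\mathrm{Circ}(e,\beta))-\beta|\le\frac{c_0}{\sqrt p}.\tag{9}$$
For the first bound, (6) gives $|\sqrt V-\sqrt\delta|\le cu$ and $|\sqrt{p-V}-\sqrt{p-\delta}|\le cu$ with the stated probability.

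For the second, let $\pi/2-\chi$ be the angle between $g$ and $e$. Then $\chi$ is independent of $\|g\|$, and $\mathbb E\chi^2\le c/p$. The projection of $g$ onto the circular cone has length $\|g\|\sin\tilde\beta$, where $\tilde\beta$ is $\beta+\chi$ truncated to $[0,\pi/2]$. Thus the sine and cosine of the aperture are the $L^2$ norms of $\sin\tilde\beta$ and $\cos\tilde\beta$. These are within $c/\sqrt p$ of $\sin\beta$ and $\cos\beta$.

**(c) Monotonicity.** Put $\eta=2c_0u/\sqrt p$. We claim that if $\alpha(\mathcal D_i')\ge\alpha(\mathcal D_i)+\eta$ for all $i$, then with probability at least $1-cke^{-u^2}$,
$$\sigma(\mathcal D')\le\sigma(\mathcal D)+cu\Lambda/\sqrt p .\tag{10}$$
Let $j_i=\lceil p\sin^2(\alpha(\mathcal D_i)+\eta/2)\rceil$. By (9), we have $V(\mathcal D_i)\le j_i\le V(\mathcal D_i')$ for all $i$, except with probability $4ke^{-u^2}$.

The function $\sigma(\mathcal L_j)$ is $\Lambda$-Lipschitz in $Q$ for the Frobenius norm. It is unchanged when any $Q_i$ is multiplied on the right by a coordinate reflection, so its law can be computed on $SO(p)^k$. There, a $\Lambda$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-cpt^2/\Lambda^2}$ [13, Theorem 5.17].

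Let $\bar\sigma=\mathbb E\sigma(\mathcal L_j)$. The function $\sigma$ decreases as the subspaces grow. Theorem 2, applied to the lower tail for $\mathcal D$ and to the upper tail for $\mathcal D'$, therefore gives
$$\sigma(\mathcal D)\ge\bar\sigma-cu\Lambda/\sqrt p,\qquad\sigma(\mathcal D')\le\bar\sigma+cu\Lambda/\sqrt p,$$
except with probability $cke^{-u^2}$. This proves (10).

**(d) Conclusion.** Since $\sigma\le\Lambda$, we may assume that $3\eta\le\pi/2$.

For the lower bound, let $\mathcal K^+$ have the axes of $\mathcal K$ and half-angles $\alpha_i+2\eta$. By (8)–(10),
$$\sigma(\mathcal K)\le\sigma(\mathcal K^+)+2\eta\Lambda\le\sigma(\mathcal C)+c\eta\Lambda .$$

For the upper bound, let $\mathcal K^-$ have the same axes and half-angles $(\alpha_i-2\eta)_+$. If $\alpha_i\ge2\eta$, put $\mathcal C_i'=\mathcal C_i$. Otherwise let $\mathcal C_i'$ be a circular cone of half-angle $3\eta$ about a ray of $\mathcal C_i$. In both cases $\alpha(\mathcal C_i')\ge\alpha(\mathcal K_i^-)+\eta$. Therefore
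$$\sigma(\mathcal C)\le\sigma(\mathcal C')+3\eta\Lambda\le\sigma(\mathcal K^-)+c\eta\Lambda\le\sigma(\mathcal K)+c\eta\Lambda .\qquad∎$$

### B.3 Pro of Theorem 4 and Corollary 5

Take $X=I$ and $v=(1,1)$, and let $\varphi=\angle(Q_1\mathcal C_1,Q_2\mathcal C_2)$. Then
$$\sigma_v\big((-\mathcal C_1)\times\mathcal C_2\big)=\sqrt{1-(\cos\varphi)_+},$$
which is a bi-Lipschitz function of $\min\{\varphi,\pi/2\}$.

Two independent uniform unit vectors make an angle $\pi/2+O(u/\sqrt p)$, except with probability $2e^{-u^2}$. Choosing one ray in each cone thus gives $\varphi\le\pi/2+cu/\sqrt p$. For circular cones, the angle between the cones is the positive part of the angle between the axes minus $\alpha_1+\alpha_2$. Theorem 3 now gives both bounds in Theorem 4. If its condition on the apertures fails, the lower bound is trivial.

For Corollary 5, embed $\mathbb R^p$ in $\mathbb R^{p'}$ and add independent Gaussian columns to $G$. This changes neither the minimum nor $\delta(\mathcal D)$. The kernel of $G$ is a uniformly random subspace of aperture $\pi/2-\arcsin\sqrt{n/p'}$. The minimum equals $\sin\angle(\mathcal D,\ker G)$ times a number between the extreme singular values of $G$. As $p'\to\infty$, these singular values divided by $\sqrt{p'}$ tend to $1$ in probability. Apply Theorem 4, multiply by $\sqrt{p'}$, and let $p'\to\infty$. ∎

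## C Restricted Eigenvalue

### C.1 A Lower Bound for Circular Cones

**Lemma 1.** *Let $e_1,\dots,e_k$ be unit vectors, let $h_i>0$, and put $h=\sum_ih_i$. Suppose that $(\langle e_i,B_he_l\rangle)_{i,l}\succeq\gamma I$ and that $b_i:=\gamma h_i\in(0,1)$. Then, for all $x_i\in\mathrm{Circ}(e_i,\alpha_i)$,*
$$\Big\|X\sum_ix_i\Big\|^2\ge\gamma\sum_i\frac{b_i-\sin^2\alpha_i}{b_i(1-b_i)}\|x_i\|^2 .$$

*Proof:* Let $w=\sum_ix_i$ and $z=\sum_iz_ie_i$, for scalars $z_i$. By Cauchy–Schwarz, followed by minimization over $w$,
$$\|Xw\|^2+\sum_i\frac{\|x_i-z_ie_i\|^2}{h_i}\ge\|Xw\|^2+\frac{\|w-z\|^2}h\ge\langle z,B_hz\rangle\ge\gamma\sum_iz_i^2 .$$
The choice $z_i=\langle x_i,e_i\rangle/(1-b_i)$ gives
$$\|Xw\|^2\ge\sum_i\frac1{h_i}\Big(\frac{\langle x_i,e_i\rangle^2}{1-b_i}-\|x_i\|^2\Big).$$
Now use $\langle x_i,e_i\rangle^2\ge\|x_i\|^2\cos^2\alpha_i$ and $1/h_i=\gamma/b_i$. ∎

### C.2 The Variational Formula

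Let $k\ge2$, $\nu\in[0,1]$ and $d\in[0,\infty]^k$, and let $\mu$ be a probability measure on $[0,1]$. With the weak topology for $\mu$, these parameters form a compact space. Define
$$m(h)=\int\frac{t}{1+ht}\,d\mu(t),\qquad f_i(q_i)=\frac{q_i-d_i}{q_i(1-\nu q_i)},\qquad S(q)=\sum_i\frac1{f_i(q_i)}.$$
Call $(h,q)$ *admissible* if $h>0$, $q_i>d_i$ for all $i$, and $\sum_iq_i=hm(h)$. Let
$$\Phi(\nu,d,\mu)^2=\sup\{m(h)/S(q):\ (h,q)\text{ admissible}\}.$$

Suppose that $\|X\|_{\rm op}=1$ and that $\mu$ is the empirical law of the $N$ nonzero eigenvalues of $X^TX$. Substituting $t_i=Nq_i$ in (7) gives
$$\kappa_0=\sqrt{N/p}\ \Phi\big(N/p,(\delta_i/N)_i,\mu\big).\tag{11}$$

**Lemma 2.** *The function $\Phi$ is continuous, and it is nonincreasing in each $d_i$. It is positive exactly when $\sum_id_i<\mu((0,1])$. If $\Phi>0$ and all $d_i>0$, the supremum is attained.*

*Proof:* Monotonicity is immediate. Unless $\mu$ is the point mass at $0$, the function $hm(h)$ increases strictly from $0$ to $\mu((0,1])$. This gives the criterion for positivity.

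An admissible pair remains admissible for nearby parameters after $q$ is rescaled by a factor near $1$. Hence $\Phi$ is lower semicontinuous.

For upper semicontinuity, note that admissible pairs satisfy
$$m(h)\le\min\{1,1/h\},\qquad1-\nu q_i\ge\frac1{1+h},\qquad S(q)\ge\sum_i(1-\nu q_i)\ge k-1 .$$
Take convergent parameters, and admissible pairs whose values $m/S$ tend to some $\ell>0$. Then $h$ and $S$ stay bounded. Along a subsequence, the pairs converge to some $(h,q)$ with $q_i\ge d_i$, $\sum_iq_i=hm(h)$ and $m(h)>0$.

If $d_i>0$, boundedness of $S$ forces $q_i>d_i$. If $d_i=0$, the lower limit of the $i$-th term of $S$ is at least $1-\nu q_i$, which is the formula for $1/f_i$ in that case. Now increase $h$ slightly and divide the increase of $hm(h)$ equally among the $q_i$. This produces admissible pairs for the limiting parameters, with values tending to at least $\ell$.

If all $d_i>0$, the pair $(h,q)$ is itself admissible. Taking the parameters constant then proves attainment. ∎

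### C.3 Proof of Theorem 6

**(a) Reduction to a convergent sequence.** Both $\kappa(X)$ and $\kappa_0$ are homogeneous in $X$, so assume that $\|X\|_{\rm op}=1$. Suppose the theorem fails for some $k$ and $\varepsilon$. Then there is a sequence of instances, the $l$-th of which has failure probability greater than $le^{-N/l}$. Thus $N\to\infty$, and the failure probabilities are not exponentially small in $N$ along any subsequence.

Pass to a subsequence on which $\nu_N:=N/p\to\nu$, $\delta_i/N\to d_i$, and the spectral laws converge to $\mu$. Write $\Phi=\Phi(\nu,d,\mu)$.

In this proof, $o(1)$ denotes a random variable whose probability of exceeding any fixed positive number in absolute value is exponentially small in $N$. By (11) and Lemma 2, we obtain a contradiction once we prove
$$\kappa(X)/\sqrt{\nu_N}=\Phi+o(1).\tag{12}$$

We use two facts. First, if all $d_i<1$, then Theorem 3, with $u$ a small multiple of $\sqrt N$, gives for every fixed $v$
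$$\sigma_v(\mathcal C)=\sigma_v(\mathcal K)+\sqrt{\nu_N}\,o(1).\tag{13}$$

Second, $Q_i\mathcal K_i=\mathrm{Circ}(e_i,\alpha_i)$, where the $e_i$ are independent uniform unit vectors. For any deterministic $0\preceq T\preceq I$ of rank at most $N$,
$$\langle e_i,Te_l\rangle=\nu_N\big(\mathbf 1\{i=l\}\operatorname{tr}T/N+o(1)\big).\tag{14}$$
To see this, write $e_i=g_i/\|g_i\|$ with independent Gaussian vectors, diagonalize $T$, and apply Bernstein's inequality to the numerator and the denominator.

**(b) Lower bound.** If $\Phi=0$, there is nothing to prove. Otherwise, fix an admissible pair $(h,q)$, and put
$$v_i=m(h)f_i(q_i),\qquad h_i=q_i/m(h),$$
so that $\sum_ih_i=h$. By (14), the smallest eigenvalue of $(\langle e_i,B_he_l\rangle)$ is $\gamma=\nu_N(m(h)+o(1))$. Hence $b_i=\nu_N(q_i+o(1))$, while $\sin^2\alpha_i=\nu_N(d_i+o(1))$. The coefficient of $\|x_i\|^2$ in Lemma 1 is therefore $\nu_N(v_i+o(1))$. Together with (13), this gives
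$$\sigma_v(\mathcal C)\ge\sqrt{\nu_N}\,(1-o(1))\qquad\text{for every admissible }(h,q).\tag{15}$$

By Cauchy–Schwarz,
$$\kappa(X)\ge\sigma_v(\mathcal C)\Big(\sum_i1/v_i\Big)^{-1/2}=\sigma_v(\mathcal C)\sqrt{m(h)/S(q)}.$$
Choosing nearly optimal pairs proves the lower bound in (12).

In steps (c)–(e) we prove the upper bound assuming that $\Phi>0$ and all $d_i>0$. Step (f) removes these assumptions.

**(c) Optimality conditions.** Let $(h,q)$ attain the supremum. Write $m,f_i,f_i',S$ for the values at this pair, put $v_i=mf_i$, and define
$$m_2=-m'(h)=\int\frac{t^2}{(1+ht)^2}\,d\mu(t),\qquad W_i=\nu(q_i-d_i)^2+d_i(1-\nu d_i)>0 .$$
Then $f_i'=W_i/(q_i(1-\nu q_i))^2$. Apply the Lagrange conditions to $\log m-\log S$ under the constraint $\sum_iq_i=hm(h)$. They give a number $\tau>0$ such that
$$\tau=\frac{f_i^2}{f_i'}=\frac{(q_i-d_i)^2}{W_i}\quad\text{for all }i,\qquad\tau m_2S=m(m-hm_2).\tag{16}$$

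Define $z_i>0$ by $z_i^2=q_i+\tau/f_i$. Substituting (16) gives
$$z_i^2=\frac{q_i^2(1-\nu d_i)}{W_i},\qquad1-\nu z_i^2=\frac{d_i(1-\nu q_i)^2}{W_i},\qquad\sum_iz_i^2=hm+\tau S=\frac{m^2}{m_2}.\tag{17}$$

**(d) A near-minimizer for circular cones.** Put
$$z=\sum_iz_ie_i,\qquad x_i=z_ie_i-\frac{q_i}mB_hz .$$
By (14) and (17),
$$\langle B_hz,e_i\rangle=\nu_N(mz_i+o(1)),\qquad\|B_hz\|^2=\nu_N(m^2+o(1)).$$
Hence $\langle x_i,e_i\rangle=z_i(1-\nu q_i)+o(1)$, which has a positive limit. The part of $x_i$ orthogonal to $e_i$ has squared length $\nu_N\big(q_i^2(1-\nu z_i^2)+o(1)\big)$. Using (17), we obtain
$$\|x_i\|^2=\frac{q_i^2(1-\nu q_i)^2}{W_i}+o(1)=\frac\tau{f_i^2}+o(1),\qquad\sin^2\angle(x_i,e_i)=\nu_N(d_i+o(1)).$$
In particular, $\sum_iv_i\|x_i\|^2=\tau mS+o(1)$.

Next, $\sum_ix_i=(I-hB_h)z=(I+hX^TX)^{-1}z$. By (14), (16) and (17),
$$\Big\|X\sum_ix_i\Big\|^2=\langle z,(B_h-hB_h^2)z\rangle=\nu_N\Big(\frac{m^2}{m_2}(m-hm_2)+o(1)\Big)=\nu_N(\tau mS+o(1)).$$

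Since $0<d_i<1$, the angle between $x_i$ and $e_i$ is $\alpha_i+\sqrt{\nu_N}\,o(1)$. Turning each $x_i$ into $\mathrm{Circ}(e_i,\alpha_i)$ therefore changes $\|X\sum_ix_i\|$ by $\sqrt{\nu_N}\,o(1)$. So $\sigma_v(\mathcal K)\le\sqrt{\nu_N}(1+o(1))$. By (13) and (15),
$$\sigma_v(\mathcal C)=\sqrt{\nu_N}\,(1+o(1)).\tag{18}$$

**(e) Lengths of the components.** Let $\Delta\in\mathcal C$ attain $\sigma_v(\mathcal C)$, so that $m\sum_if_i\|\Delta_i\|^2=1$. We show that $\Delta$ nearly attains equality in the Cauchy–Schwarz step of (b).

Fix $i\ne l$ and a small $\zeta>0$. Increase $q_i$ by $\zeta$ and decrease $q_l$ by $\zeta$. The resulting pair is admissible; let $v'$ be its weights. By (15) and (18),
$$1+m\zeta\big(f_i'\|\Delta_i\|^2-f_l'\|\Delta_l\|^2\big)+O(\zeta^2)=\sum_jv_j'\|\Delta_j\|^2\le\frac{\sigma_v(\mathcal C)^2}{\sigma_{v'}(\mathcal C)^2}\le1+o(1).$$
The constant in $O(\zeta^2)$ is deterministic and does not depend on $N$. Since $\zeta$ is arbitrarily small and $i,l$ can be exchanged,
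$$f_i'\|\Delta_i\|^2-f_l'\|\Delta_l\|^2=o(1).$$

By (16), the numbers $f_i\|\Delta_i\|$ therefore agree up to $o(1)$. The normalization forces their common value to be $(mS)^{-1/2}+o(1)$. Consequently
$$\sum_i\|\Delta_i\|=\sqrt{S/m}+o(1)=1/\Phi+o(1).$$
Using $\Delta$ in (3), together with (18), gives $\kappa(X)\le\sqrt{\nu_N}(\Phi+o(1))$.

**(f) Remaining cases.** If $\mu$ is the point mass at $0$, take a unit vector $w\in\mathcal C_1$. Then $\kappa(X)\le\|XQ_1w\|=\sqrt{\nu_N}\,o(1)$ by (14).

Otherwise, fix $\epsilon\in(0,1)$. We modify the cones in two stages.

First, if $d_i<\epsilon^2$, replace $\mathcal C_i$ by a circular cone about one of its rays, with half-angle $\arcsin(\epsilon\sqrt{\nu_N})$. As in (8), the original $\kappa(X)$ is at most the new one plus $2\epsilon\sqrt{\nu_N}$. By (9), the limiting dimensions become $d_i^+=\max\{d_i,\epsilon^2\}$.

Second, put $d_i(s)=s\min\{d_i^+,1\}$. By Lemma 2, $\Phi(\nu,d(s),\mu)$ is continuous in $s$, positive for small $s$, and at most $\Phi$ at $s=1$. Choose $s\in(0,1)$ such that
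$$0<\Phi(\nu,d(s),\mu)<\Phi+\epsilon .$$

For large $N$, each cone contains a closed convex subcone of statistical dimension $Nd_i(s)$. To see this, take a unit vector $e$ in the cone $\mathcal C_i$, and consider $\mathcal C_i\cap\mathrm{Circ}(e,\beta)$ for $0\le\beta\le\pi/2$.

- These cones vary continuously with $\beta$, because $\mathcal C_i$ contains the arc from any of their unit vectors to $e$.
- At $\beta=0$, the statistical dimension is $1/2$.
- At $\beta=\pi/2$, its square root is at least $\sqrt{\delta(\mathcal C_i)}-1$. Indeed, $\|\Pi_{\mathcal C_i}g\|$ is the maximum of $\langle g,x\rangle$ over $x\in\mathcal C_i$ with $\|x\|\le1$. The map $x\mapsto x-\min\{\langle x,e\rangle,0\}e$ sends such an $x$ into the subcone, does not increase its norm, and changes $\langle g,x\rangle$ by at most $|\langle g,e\rangle|$.

Passing to subcones can only increase $\kappa(X)$, and steps (c)–(e) apply to these subcones. For the original cones we conclude that
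$$\kappa(X)/\sqrt{\nu_N}\le\Phi+3\epsilon+o(1).$$
Since $\epsilon$ is arbitrary, (12) follows. ∎

### C.4 Proof of Corollary 7

With orthonormal rows, $\operatorname{tr}B_h=n/(1+h)=n-\sum_it_i$. Put $b_i=t_i/p$. For $\psi>0$, formula (7) says that $\kappa_0>\sin\psi$ exactly when there are $b_i\in(\sin^2\alpha_i,1)$ such that
$$\sum_iJ_i(b_i)<\frac np,\qquad\text{where}\quad J_i(b)=b+\sin^2\psi\,\frac{b(1-b)}{b-\sin^2\alpha_i}.$$
Writing $r=b-\sin^2\alpha_i$, we have
$$J_i(b)=\sin^2\alpha_i\cos^2\psi+\cos^2\alpha_i\sin^2\psi+r\cos^2\psi+\frac{\sin^2\psi\sin^2\alpha_i\cos^2\alpha_i}{r}.$$
If $\alpha_i+\psi<\pi/2$, the minimum is
$$J_i(b_i)=\sin^2(\alpha_i+\psi),\qquad\text{attained at}\quad b_i=\sin^2\alpha_i+\tan\psi\sin\alpha_i\cos\alpha_i<1 .\tag{19}$$
Otherwise $J_i$ decreases on the whole interval, and its infimum is $1$.

Thus $\kappa_0=\sin\psi$ at the point where $\sum_i\sin^2\min\{\alpha_i+\psi,\pi/2\}$ reaches $n/p$. There are at least two positive terms and $n/p\le1$, so no term is truncated at that point. The statement about $\rho$ is Theorem 6 with $X=I$. ∎

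### C.5 Proof of Proposition 8

We may assume that $\psi\ge cu/\sqrt p$, since otherwise the claim is trivial. The lower bound of Theorem 3 then applies.

Write the axes of the cones $Q_i\mathcal K_i$ as $e_i=g_i/\|g_i\|$. The matrix $[Xg_1,\dots,Xg_k]$ is standard Gaussian. Except with probability $(k+1)e^{-u^2}$, its smallest singular value is at least $\sqrt n-\sqrt k-\sqrt2u$ [7], and all $\|g_i\|\le\sqrt p+\sqrt2u$. On this event,
$$(\langle Xe_i,Xe_l\rangle)_{i,l}\succeq\frac{(\sqrt n-\sqrt k-3u)^2}p\,I\succeq\nu'I,\qquad\nu':=\sum_i\sin^2(\alpha_i+\psi).$$

Take $b_i$ from (19), and set
$$\gamma=\nu'-\sum_ib_i,\qquad h_i=\frac{b_i}\gamma,\qquad v_i=\gamma\,\frac{b_i-\sin^2\alpha_i}{b_i(1-b_i)}.$$
By (19), $\gamma>0$ and $\sum_i1/v_i=1/\sin^2\psi$. Moreover $1+h=\nu'/\gamma$ and $B_h=X^TX/(1+h)$, so the hypothesis of Lemma 1 holds. Hence $\sigma_v(\mathcal K)\ge1$. Theorem 3, with $\Lambda=1/\sin\psi$, and Cauchy–Schwarz now give
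$$\kappa(X)\ge\sigma_v(\mathcal C)\sin\psi\ge\sin\psi-cu/\sqrt p .\qquad∎$$
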